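# Which Policies Have a Reward Machine? Undecidability and a Local–Global Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning asks for a reward that makes an observed policy optimal. For Markovian rewards, the existence of such a reward is a linear feasibility problem. We study the same question for reward machines, which read only the atomic propositions of a Markov Decision Process (MDP). The MDP and the maximum entropy policy are known exactly, and no bound on the size of the machine is given. We first prove that the question is undecidable for every rational discount factor in $(0,1)$. This holds for a memoryless policy in MDPs with 114 states, only one of which offers a choice. It holds even under the promise that either some machine reproduces the policy exactly, or no machine has smaller worst-case error than the zero reward. As a consequence, the smallest reward machine of a memoryless policy admits no computable size bound. We then show that, in each MDP, the obstruction is confined to finitely many discount factors. For all other rational discount factors, the existence of a reward machine is governed by boundedness conditions over the real and $p$-adic numbers. This gives an algorithm that returns a minimal reward machine or proves that none exists. Finally, for the same discount factors, we characterize the policies that reward machines can approximate.

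## 1 Introduction

Reward machines (RMs) describe a temporally extended task by a finite automaton that reads high-level propositions and emits rewards (Toro Icarte et al., 2018). Since such a machine does not refer to the low-level state, it can be inspected by a person and reused in other environments. This makes RMs a natural target for inverse reinforcement learning (IRL), where the task must be inferred from behavior.

The first question about any class of rewards is whether some member explains a given policy. For Markovian rewards, this is settled by linear programming (Ng and Russell, 2000; Abel et al., 2021) or, for maximum entropy experts, by linear algebra (Cao et al., 2021). Work on RMs has mostly assumed a positive answer. Some methods observe the rewards and fit an automaton to them (Xu et al., 2020). Shehab et al. (2025) observe only the policy. They assume that it comes from an RM with a known bound on the number of nodes, find the smallest automaton that supplies the memory of the policy, and fit rewards on that automaton. Shehab et al. (2026) extend this approach to unknown labels. These results leave open which policies come from an RM at all, and how the memory of the reward relates to the memory of the policy.

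We answer both questions.

- **Existence is undecidable** (Theorem 1), even for an expert whose only decision is one toss of a biased coin. When an RM does exist, its size has no computable bound, although the policy needs no memory (Corollary 1).
- **Existence is decidable outside finitely many discount factors** (Theorem 2). One algorithm, which needs no node bound, computes equations that describe all the explainable policies with a given memory structure. For each MDP, it terminates for all but finitely many rational discount factors.
- **Approximation is equivalent to boundedness** (Theorem 3). For the same discount factors, a finite-memory policy is a uniform limit of RM policies exactly when some bounded reward on label sequences explains it.

To our knowledge, no earlier work decides or characterizes the existence of an RM for a given policy. The closest negative results concern planning under partial observation (Madani et al., 2003) and trace refinement of labeled MDPs (Fijalkow et al., 2020). Like them, we reduce from probabilistic automata. We also borrow from Blondel and Tsitsiklis (2000) the idea of restarting the automaton indefinitely. Our problem differs in that it is a system of linear *equations* in unconstrained real unknowns, with no threshold or sign condition to exploit. A maximum principle supplies the missing inequality.

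The positive results use invariant sets of continuation values (Abreu et al., 1990), controlled invariant subspaces (Wonham, 1985), and the classical device of detecting infinite orbits through a suitable absolute value (see Tits, 1972). The main step is to show that, away from finitely many discount factors, separate bounded solutions over all completions of $\mathbb Q$ can be merged into one finite machine.

**Notation:** $X^*$ is the set of finite words over $X$, $\varnothing$ is the empty word, and $|w|$ is the length of $w$. A *place* $v$ is a prime $p$ or the symbol $\infty$. The corresponding completion of $\mathbb Q$ is $\mathbb Q_v$, with absolute value $|\cdot|_v$ and $\mathbb Q_\infty=\mathbb R$. Vectors over $\mathbb Q_v$ carry the maximum norm $\|\cdot\|_v$. We drop the subscript when the place is fixed.

## 2 Preliminaries and Problem Statement

### 2.1 Markov Decision Processes and Reward Machines

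We use the model of Shehab et al. (2025). A labeled MDP model is $\mathcal M_L=(\mathcal S,\mathcal A,\mathcal P,\mu_0,\gamma,L,\mathrm{AP})$, with finite sets of states, actions and labels, and a labeling $L:\mathcal S\to\mathrm{AP}$. The kernel $\mathcal P$, the initial distribution $\mu_0$ and the discount factor $\gamma\in(0,1)$ are rational. We call everything except $\gamma$ the *dynamics*.

For a nonempty word $\sigma$, let $\mathrm{Reach}(\sigma)$ be the set of last states of feasible trajectories that start in the support of $\mu_0$ and have label sequence $\sigma$. The prefix $\sigma$ is *feasible* if this set is nonempty. Put $\mathrm{Dom}=\{(s,\sigma):s\in\mathrm{Reach}(\sigma)\}$.

An *RM model* is a deterministic finite automaton $(\mathcal U,u_I,\mathrm{AP},\delta_{\mathbf u})$. Its states are called nodes, and $u(\sigma)$ is the node reached on $\sigma$. An *RM* $\mathcal R$ adds an output function $\delta_{\mathbf r}:\mathcal U\times\mathrm{AP}\to\mathbb R$. More generally, a *label reward* is a bounded real function $r$ on nonempty words. An RM defines the label reward $r(\sigma\ell)=\delta_{\mathbf r}(u(\sigma),\ell)$.

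### 2.2 Prefix Tree Policies

The expert maximizes discounted reward plus entropy (Ziebart, 2010). By rescaling rewards, we set the entropy weight to one. The optimal prefix tree policy of a label reward $r$ is $\pi_r=e^{Q-V}$, where $V$ is the unique bounded solution on $\mathrm{Dom}$ of the soft Bellman equations

$$
\begin{aligned}
Q(s,\sigma,a)&=\sum_{s'}\mathcal P(s'|s,a)\big[r(\sigma L(s'))+\gamma V(s',\sigma L(s'))\big],\\
V(s,\sigma)&=\log\sum_a e^{Q(s,\sigma,a)}.
\end{aligned}\tag{1}
$$

Sums over $s'$ run over successors of positive probability. For an RM we write $\pi_{\mathcal R}$. In that case, $V(s,\sigma)$ depends only on $(s,u(\sigma))$.

Let $\mathcal G$ be an RM model with node set $\mathcal Q$, and let $q(\sigma)$ be its node after $\sigma$. A policy has *memory* $\mathcal G$ if $\pi(a|s,\sigma)=\bar\pi(a|s,q(\sigma))$ for a table $\bar\pi$ of positive probabilities. It is *memoryless* if $|\mathcal Q|=1$. We view $\log\bar\pi$ as a vector in $\mathbb R^I$, where $I=\mathcal S\times\mathcal Q\times\mathcal A$.

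**Definition 1.** The *error* of $\mathcal R$ on $\pi$ is the supremum of $|\pi_{\mathcal R}(a|s,\sigma)-\pi(a|s,\sigma)|$ over $(s,\sigma)\in\mathrm{Dom}$ and $a\in\mathcal A$. The policy $\pi$ is **realizable** if some RM has error zero. It is **approximately realizable** if there are RMs with arbitrarily small error. A **minimal** RM for $\pi$ has the fewest nodes among those with error zero.

The following linearization is standard for Markovian rewards (Cao et al., 2021).

**Lemma 1.** *Let $\pi$ have memory $\mathcal G$ and let $c=\log\bar\pi$. A label reward $r$ satisfies $\pi_r=\pi$ if and only if some bounded $V$ satisfies, for all $(s,\sigma)\in\mathrm{Dom}$ and all $a$,*

$$
\sum_{s'}\mathcal P(s'|s,a)\big[r(\sigma L(s'))+\gamma V(s',\sigma L(s'))\big]-V(s,\sigma)=c(s,q(\sigma),a).\tag{2}
$$

*Proof.* If $\pi_r=\pi$, then (2) is the identity $Q-V=\log\pi$. Conversely, given (2), define $Q$ by the first line of (1). Then $\sum_a e^{Q-V}=1$, which is the second line. ∎

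Let $\mathcal G'$ be a candidate RM model, with node $u(\sigma)$ after $\sigma$. Let $\mathcal C(\mathcal G')$ be the set of all $c\in\mathbb R^I$ for which (2) has a solution in which $r(\sigma\ell)$ depends only on $(u(\sigma),\ell)$ and $V(s,\sigma)$ only on $(s,u(\sigma))$. This is a finite linear system with rational coefficients. Hence $\mathcal C(\mathcal G')$ is a subspace defined by computable integer equations $\sum_i n_ic_i=0$. For $c=\log\bar\pi$, such an equation reads $\prod_i\bar\pi_i^{n_i}=1$. We can therefore decide whether a policy with rational probabilities is realizable *on a given model*.

The product of two models supports every solution that either one supports. Thus

$$
\mathcal C=\bigcup_{\mathcal G'}\mathcal C(\mathcal G')
$$

is also a subspace with a rational basis, and $\pi$ is realizable if and only if $\log\bar\pi\in\mathcal C$.

### 2.3 Problem Statement

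One might expect that $\mathcal C=\mathcal C(\mathcal G)$, so that the memory of the policy suffices for the reward. This fails already in a small example.

**Example 1.** Take two states, $0$ and $1$, each labeled by itself, and let action $a\in\{0,1\}$ lead to state $a$. A two-node RM pays $1$ whenever the label changes. By symmetry its value function is constant, so the optimal policy switches state with probability $e/(1+e)$. This policy is memoryless. Under a one-node RM, however, $Q$ does not depend on the current state. Both states then have the same action distribution, so no one-node RM realizes the policy.

On this example, Algorithm 1 of Shehab et al. (2025) stops at one node, and its reward extraction step has no solution. For outputs of the form $\delta_{\mathbf r}(u,\ell)$, their Theorem 1 therefore needs the additional hypothesis that the learned model supports a reward. The issue does not affect their recovery of the policy's memory. Nor does it arise if outputs may read the MDP state and action, since $\log\bar\pi$ is then itself a valid reward.

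Given $\mathcal M_L$ and a finite-memory policy with rational probabilities, we ask:

- **(P1)** Can we decide whether the policy is realizable, or bound the size of an RM that realizes it?
- **(P2)** When can we describe all realizable policies, and return either a minimal RM or a proof that none exists?

## 3 Undecidability

We rely on the following result (Rote, 2024, Theorem 1(c)). Given rational stochastic $18\times18$ matrices $M_{\mathsf A},M_{\mathsf B}$ and a rational distribution $\nu$, it is undecidable whether some $w\in\{\mathsf A,\mathsf B\}^*$ satisfies $\nu^\top M_we_1>1/18$. Here $M_w$ is the product of the matrices along $w$.

**Theorem 1.** *Fix rational numbers $\gamma\in(0,1)$ and $p^\star\in(1/2,1)$. There is an effectively constructed family of labeled MDP models with discount factor $\gamma$, 114 states, five labels and actions $\pm1$, in which the action matters at a single state $d$. Let $\pi^\star$ be the memoryless policy that plays $+1$ with probability $p^\star$ at $d$ and is uniform elsewhere. Each member of the family satisfies one of the following, and it is undecidable which:*

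*(a) $\pi^\star$ is realizable.*

*(b) Every RM has error at least $p^\star-1/2$ on $\pi^\star$. This is the error of the zero reward.*

*Proof.* **Signed weights.** Put $\beta(j)=1/18-\mathbf 1(j=1)$ and $f(w)=\nu^\top M_w\beta$. It is undecidable whether $f$ takes a negative value. The number

$$
Z=\sum_w(\gamma/3)^{|w|+1}f(w)=\tfrac\gamma3\,\nu^\top\big(\mathrm{Id}-\tfrac\gamma3(M_{\mathsf A}+M_{\mathsf B})\big)^{-1}\beta
$$

is rational and computable. If $Z\le0$, then $f$ takes a negative value unless $f\equiv0$, and the latter can be tested by linear algebra. So the problem remains undecidable when $Z>0$, which we assume. Define

$$
m(w)=(\gamma/3)^{|w|+1}f(w)/Z,\qquad \alpha=Z/(1+Z).
$$

The weights $m(w)$ are absolutely summable, and their sum is one.

**The MDP.** The labels are $\mathsf A,\mathsf B,\#,\oplus,\ominus$. The states are:

- three waiting states, labeled $\mathsf A,\mathsf B,\#$, and the decision state $d$, labeled $\#$;
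- two absorbing states, labeled $\oplus$ and $\ominus$;
- 108 test states $(a,j,\ell)$ with label $\ell$, where $a=\pm1$, $1\le j\le18$ and $\ell\in\{\mathsf A,\mathsf B,\#\}$.

The initial state is uniform over the waiting states and $d$. So is the successor of each waiting state.

A *test step from $(a,j)$* draws $\ell$ uniformly from $\{\mathsf A,\mathsf B,\#\}$ and moves to $(a,j',\ell)$. Here $j'=j$ if $\ell=\#$, and otherwise $j'$ is drawn from row $j$ of $M_\ell$.

At $d$, action $a$ leads with probability $\alpha$ to the absorbing state of sign $-a$. With probability $1-\alpha$, it draws $j\sim\nu$ and makes a test step from $(a,j)$. A state $(a,j,\ell)$ with $\ell\ne\#$ makes a test step from $(a,j)$. A state $(a,j,\#)$ moves to $\oplus$ with probability $(1+a\beta(j))/2$ and to $\ominus$ otherwise.

Away from $d$ the two actions have the same effect, so every label reward induces the uniform distribution there. The set of prefixes at which $d$ is reachable is $\Lambda=\{\mathsf A,\mathsf B,\#\}^*\#$. Each such prefix factors uniquely into blocks $w\#$ with $w\in\{\mathsf A,\mathsf B\}^*$.

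**The decision.** For a label reward $r$ and $\sigma\in\Lambda$, let

$$
g(\sigma)=\sum_{k\ge1}\gamma^{k-1}\big[r(\sigma\oplus^k)-r(\sigma\ominus^k)\big].
$$

Changing the action at $d$ from $-1$ to $+1$ has two effects on the future labels. It moves probability $\alpha$ from the continuation $\oplus^\omega$ to $\ominus^\omega$. For each $w$, it also moves the signed probability $(1-\alpha)3^{-|w|-1}f(w)$ from $w\#\ominus^\omega$ to $w\#\oplus^\omega$. The future entropy is unchanged. Since $(1-\alpha)Z=\alpha$,

$$
Q(d,\sigma,+1)-Q(d,\sigma,-1)=\alpha\Big[\sum_w m(w)\,g(\sigma w\#)-g(\sigma)\Big].\tag{3}
$$

The left side is the log-odds of action $+1$.

**If $f\ge0$, then (b) holds.** For an RM, $g(\sigma)$ depends only on $u(\sigma)$, so $g$ attains its maximum at some $\sigma\in\Lambda$. The weights $m$ form a probability distribution, so (3) is nonpositive at this $\sigma$. Hence $\pi_{\mathcal R}(+1|d,\sigma)\le1/2$.

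**If $f(w^\star)<0$ for some $w^\star$, then (a) holds.** Write $m(w^\star)=-k/N$ with positive integers $k,N$. Define a counter on $\Lambda\cup\{\varnothing\}$ by $\kappa(\varnothing)=0$ and

$$
\kappa(\sigma w\#)=
\begin{cases}
\kappa(\sigma)+k&\text{if }\kappa(\sigma)<N,\\
\kappa(\sigma)-N&\text{if }\kappa(\sigma)\ge N\text{ and }w=w^\star,\\
\kappa(\sigma)&\text{otherwise.}
\end{cases}
$$

The counter stays in $\{0,\dots,N+k-1\}$, so a finite automaton can maintain it. Moreover,

$$
\sum_wm(w)\kappa(\sigma w\#)-\kappa(\sigma)=k
$$

for every $\sigma\in\Lambda$. When $\kappa(\sigma)<N$, this follows from $\sum_w m(w)=1$. Otherwise it follows from $-N\,m(w^\star)=k$. Set

$$
r(\sigma\oplus)=\frac{\kappa(\sigma)}{\alpha k}\log\frac{p^\star}{1-p^\star}\qquad(\sigma\in\Lambda),
$$

and let all other rewards be zero. This reward is given by an RM, and by (3) it induces $\pi^\star$. ∎

**Corollary 1.** *No computable function of the description of $\mathcal M_L$ and $\pi$ bounds the number of nodes of a minimal RM for every realizable $\pi$. This holds even for memoryless policies on MDPs with 114 states.*

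*Proof.* Given such a bound, we could test every model up to that size as in Section 2.2. This would distinguish (a) from (b). ∎

Thus the gap in Example 1 cannot be closed by any computable enlargement of the automaton learned from the policy.

**Remark 1.** Equation (3) also holds without entropy regularization. It is therefore undecidable whether some RM makes $+1$ the unique optimal action at $d$ after every prefix.

## 4 Methodology

Theorem 1 fixes $\gamma$ and tunes the dynamics to it. We now show that fixed dynamics can be tuned in this way to only finitely many discount factors.

### 4.1 Linear Encoding

The *type* of a feasible prefix $\sigma$ is $t=(K,q)=(\mathrm{Reach}(\sigma),q(\sigma))$. There are finitely many types. The type of $\sigma$ determines which extensions $\sigma w$ are feasible. It also determines their types, which we denote by $tw$.

For $t=(K,q)$, let $E_t=\mathbb Q^K\times\mathbb Q^I$. A point $x=(V,c)\in E_t$ consists of a vector of values and a table $z(x)=c$. Consider a tuple of points $y_\ell=(V_\ell,c)\in E_{t\ell}$, one for each feasible next label, all with the same table as $x$. We call it a *successor* of $x$ if there are numbers $r_\ell$ such that

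$$
\sum_{s'}\mathcal P(s'|s,a)\big[r_{L(s')}+\gamma V_{L(s')}(s')\big]-V(s)=c(s,q,a)\qquad(s\in K,\ a\in\mathcal A).\tag{4}
$$

The pairs consisting of a point and a successor form a linear subspace $R_t$.

A *solution* of type $t$ assigns a point $x_w\in E_{tw}$ to each feasible extension $w$, so that $(x_{w\ell})_\ell$ is always a successor of $x_w$. Its *root* is $x_\varnothing$. A *depth-$n$ solution* is such an assignment for $|w|\le n$ only. The table is constant along a solution. All these definitions also make sense over each $\mathbb Q_v$.

Let $\mathrm{Fin}_t\subseteq E_t$ be the set of roots of rational solutions that take finitely many values. It is a subspace.

**Lemma 2.** $\mathcal C\cap\mathbb Q^I=\bigcap_t z(\mathrm{Fin}_t)$.

*Proof.* If a rational $c$ lies in $\mathcal C(\mathcal G')$, the finite system (2) on $\mathcal G'$ has a rational solution. Its restriction to the extensions of a prefix of type $t$ shows that $c\in z(\mathrm{Fin}_t)$.

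Conversely, choose for each type a finite-valued solution with table $c$. Use the pairs (type, point) that occur in these solutions as nodes. For each node, choose one of its occurrences, and copy the successor and the numbers $r_\ell$ used there. Add an initial node that sends each feasible first label to a node of the right type, and fill in the unused transitions arbitrarily. This RM, with the values stored in its nodes, solves (2). ∎

A *rational family* $W=(W_t)$ consists of subspaces $W_t\subseteq E_t$. We write $W^v$ for its span over $\mathbb Q_v$. Let $B^v(W)_t$ be the subspace of roots of bounded solutions of type $t$ over $\mathbb Q_v$ that stay in $W^v$. Every point of such a solution again lies in $B^v(W)$. We call $W$ *locally bounded* if $B^v(W)=W^v$ at every place $v$.

Real boundedness alone cannot detect finiteness. For instance, under the relation $y=x/2$ all real trajectories are bounded, but only the zero trajectory takes finitely many values. The others are exposed by their 2-adic growth. The next result says that, outside finitely many discount factors, growth at some place is the only obstruction.

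**Proposition 1 (Local–global principle).** *There is a finite set $\Gamma\subset(0,1)$, depending only on the dynamics, with the following property. For every rational $\gamma\notin\Gamma$ and every memory $\mathcal G$, the family $\mathrm{Fin}$ is the largest locally bounded rational family.*

*Proof.* See Appendices A.1 and A.2. ∎

### 4.2 Algorithm

Enumerating RM models approximates $\mathcal C$ from inside. To approximate it from outside, we use finite proofs of growth.

**Definition 2.** A **certificate** for a rational family $W$ consists of a place $v$, an integer $n$, and square matrices $\Phi_t$ over $\mathbb Q_v$ with entries algebraic over $\mathbb Q$. We require that every depth-$n$ solution in $W^v$, of any type $t$, satisfies

$$
\max_{|w|\le n}\|\Phi_{tw}x_w\|\ \ge\ 2\,\|\Phi_tx_\varnothing\|.\tag{5}
$$

**Lemma 3.** *If matrices $\Phi_t$ satisfy (5) for $W$, then $B^v(W)_t\subseteq\ker\Phi_t$ for all $t$.*

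*Proof.* For a bounded solution, let $\mu=\sup_w\|\Phi_{tw}x_w\|<\infty$. Applying (5) below every $w$ gives $\mu\ge2\mu$, so $\mu=0$. ∎

We use two classical facts about the ordered field $\mathbb R$ and the valued fields $\mathbb Q_p$ (Tarski, 1951; Ax and Kochen, 1965; Ershov, 1965; see Prestel and Roquette, 1984).

- **(F1)** Their first-order theories are decidable, uniformly in $p$.
- **(F2)** In each of them, the numbers algebraic over $\mathbb Q$ form an elementary subfield. In particular, a satisfiable first-order formula with rational parameters is satisfied by algebraic numbers.

Condition (5) is first-order in the entries of $\Phi$. Over $\mathbb Q_p$, it says that either $\Phi_tx_\varnothing=0$ or the maximum strictly exceeds $\|\Phi_tx_\varnothing\|$.

We write a candidate certificate as $\Phi_t=\sum_{i<\deg\chi}\xi^i\Phi_{t,i}$, with rational matrices $\Phi_{t,i}$ and a root $\xi$ of an irreducible rational polynomial $\chi$. By the primitive element theorem, every certificate has this form. Candidates can be enumerated, and (F1) decides whether some root $\xi\in\mathbb Q_v$ makes a candidate valid. For every root, the rational points of $\ker\Phi_t$ form the computable subspace $\bigcap_i\ker\Phi_{t,i}$.

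> **Algorithm 1: Computing All Realizable Policies with a Given Memory**
>
> **Input:** labeled MDP model $\mathcal M_L$, memory $\mathcal G$.
>
> 1. Set $W\gets E$ and $C\gets\{0\}$.
> 2. For $k=1,2,\dots$:
>    - Set $C\gets C+(\mathcal C(\mathcal G'_k)\cap\mathbb Q^I)$, where $\mathcal G'_k$ is the $k$-th RM model.
>    - For each of the first $k$ candidates that is a certificate for $W$, set $W_t\gets W_t\cap\ker\Phi_t$ for all $t$.
>    - If $C=\bigcap_t z(W_t)$, return $C$.

### 4.3 Proof of Correctness

Termination requires that certificates detect everything that Proposition 1 excludes.

**Proposition 2.** *Let $\gamma\notin\Gamma$ be rational. There is a finite chain $E=W^{(0)}\supseteq\dots\supseteq W^{(k)}=\mathrm{Fin}$ in which each $W^{(i+1)}$ equals $W^{(i)}\cap\ker\Phi$ for some certificate $\Phi$ for $W^{(i)}$.*

*Proof.* See Appendix A.3. ∎

We can now answer (P2).

**Theorem 2.** *Whenever Algorithm 1 terminates, it returns $\mathcal C\cap\mathbb Q^I$. For any fixed dynamics, it terminates for every rational $\gamma$ outside the finite set $\Gamma$ and for every memory $\mathcal G$. It then yields integer vectors $n^1,\dots,n^J$ such that a policy with memory $\mathcal G$ is realizable if and only if*

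$$
\prod_{(s,q,a)\in I}\bar\pi(a|s,q)^{\,n^j(s,q,a)}=1\qquad(j=1,\dots,J).\tag{6}
$$

*For a policy with rational probabilities, we can consequently compute a minimal RM or establish that no RM exists.*

*Proof.* The inclusion $\mathrm{Fin}\subseteq W$ is preserved at every step. Indeed, a finite-valued solution stays in $\mathrm{Fin}$ and is bounded at every place, so Lemma 3 applies to it. By Lemma 2,

$$
C\subseteq\mathcal C\cap\mathbb Q^I\subseteq\bigcap_tz(W_t)
$$

throughout the run. This proves that any returned answer is correct.

The first inclusion eventually becomes an equality, because $\mathcal C$ is finite-dimensional. Now let $\gamma\notin\Gamma$. A certificate for a family is also a certificate for each of its subfamilies, and every candidate is tried infinitely often. By induction along the chain of Proposition 2, the algorithm reaches $W=\mathrm{Fin}$ unless it has already stopped. The second inclusion is then an equality too.

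Integer equations for $C$ give (6). If a rational policy satisfies them, we test RM models in order of size until $\log\bar\pi\in\mathcal C(\mathcal G')$. Solving (2) on this model gives a minimal RM. Its outputs are rational combinations of the entries of $\log\bar\pi$. ∎

**Remark 2.** Theorems 1 and 2 together show that every rational $\gamma\in(0,1)$ lies in the set $\Gamma$ of some dynamics. The exceptional set therefore cannot be removed.

**Remark 3.** Theorem 2 depends on observing action probabilities. If only the preferred action is observed, there is one family of dynamics that is hard for all discount factors at once. To see this, take $\alpha=0$ in Section 3, so that the dynamics no longer depend on $\gamma$. Add a state $d'$, labeled and reached like $d$, at which action $a$ leads to the absorbing state of sign $-a$. A strict preference for $+1$ at both states means that, for all $\sigma\in\Lambda$,

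$$
g(\sigma)<0\qquad\text{and}\qquad\sum_w(\gamma/3)^{|w|+1}f(w)\,g(\sigma w\#)>0.
$$

This is impossible if $f\ge0$. If $f(w^\star)<0$, it is achieved by making $g$ a large negative constant after the block $w^\star\#$, and $-1$ after all other blocks. This variant is essentially dual to the reduction of Fijalkow et al. (2020).

## 5 Approximate Realizability

When a small error is acceptable, only the real place matters. Let $\overline{\mathcal C}=\bigcap_tz(B^\infty(E)_t)$.

**Theorem 3.** *Let $\gamma\notin\Gamma$ be rational and let $\pi$ have memory $\mathcal G$. The following are equivalent:*

*(a) $\pi$ is approximately realizable.*

*(b) $\pi=\pi_r$ for some bounded label reward $r$.*

*(c) $\log\bar\pi\in\overline{\mathcal C}$.*

*(d) For every $\varepsilon\in(0,1)$, some RM with $O(\varepsilon^{-|\mathcal S|})$ nodes has error at most $\varepsilon$. The implied constant depends on $\mathcal M_L$ and $\pi$.*

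*Moreover, $\overline{\mathcal C}$ has a computable basis of real algebraic vectors, and these conditions are decidable when $\bar\pi$ is rational.*

*Proof.* See Appendix A.4. ∎

Condition (a) places no common bound on the rewards of the approximating machines. The theorem shows that such a bound can always be arranged. Without the assumption $\gamma\notin\Gamma$, condition (a) is undecidable by Theorem 1.

## 6 Limitations and future work

Algorithm 1 is a decision procedure based on enumeration, and we give no bound on its running time. It does not test whether $\gamma\in\Gamma$. At an exceptional discount factor it may run forever, although it never gives a wrong answer. Efficient algorithms for structured dynamics are a natural next goal.

We assume an exact finite-memory description of the policy. Given a bound on the policy's memory, the SAT procedure of Shehab et al. (2025) provides one from a finite-depth prefix tree policy. We do not treat sampled demonstrations or the restriction to non-stuttering machines. Finally, our error is a worst case over prefixes and our rewards have no prescribed range. Theorem 1 does not exclude algorithms for average error or for rewards in a fixed interval.

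## 7 Conclusion

Recovering the memory of a policy and recovering a reward machine that explains it are different problems. The second is undecidable even when the first is trivial, and the machine may need uncomputably many nodes. For fixed dynamics, however, the undecidability is confined to finitely many discount factors. At all other rational discount factors, a local–global principle determines the realizable policies, and they are described by finitely many computable equations.

# Appendices

## A Proofs

We use three elementary facts about finite-dimensional spaces over $\mathbb Q_v$.

- Intersections and linear images of rational subspaces commute with extension of scalars.
- For a fixed linear map $T$, the distance from $x$ to $\ker T$ is $O(\|Tx\|)$.
- Closed bounded sets are compact. Hence any uniformly bounded sequence of solutions of one type, with infinite or growing depths, has a subsequence that converges pointwise to a solution.

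### A.1 The Exceptional Set

For a family $W$, put $W^\circ=W\cap\ker z$. Tables are constant along solutions, so

$$
B^v(W)^\circ=B^v(W^\circ).\tag{7}
$$

When $c=0$, equation (4) does not involve $q$. We may then index families by the reach sets $K$ alone, and write $K\ell$ for the next reach set.

Let $H_K$ be the relation (4) with $c=0$ and with $\gamma$ replaced by $1$. It depends only on the dynamics. An assignment $(x_w)$ with zero table is a solution if and only if $h_w=\gamma^{|w|}x_w$ is a solution for $H$.

Let $D=(D_K)$ be a family of subspaces $D_K\subseteq\mathbb Q^K$, and let $\rho>0$. Define $G^v(D,\rho)$ as the family of roots of $H$-solutions in $D^v$ with $\|h_w\|=O(\rho^{|w|})$. These subspaces are nondecreasing in $\rho$, and

$$
B^v(D)=G^v(D,|\gamma|_v).\tag{8}
$$

Let $\mathcal F$ be the smallest collection of families that contains $(\mathbb Q^K)_K$ and is closed under $D\mapsto D\cap G^v(D,\rho)$, for all $v$ and $\rho$.

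**Lemma 4.** *The collection $\mathcal F$ is finite.*

*Proof.* An operation that changes $D$ lowers its total dimension. It therefore suffices to show that each $D$ has finitely many images. For a fixed place, the images form a chain of families of subspaces, so there are finitely many. We show that all but finitely many primes contribute only two images in total.

For a subfamily $Y$ of $D$, let $\mathrm{pre}(Y)_K$ be the set of points of $D_K$ that have an $H$-successor in $Y$. Iterating $\mathrm{pre}$ from $D$ gives a decreasing sequence, which stabilizes at some $A=\mathrm{pre}(A)$. Iterating from $0$ gives an increasing sequence, which stabilizes at some $Z=\mathrm{pre}(Z)$. Every root of an $H$-solution in $D^p$ lies in $A^p$. Every point of $Z^p$ is the root of such a solution that vanishes beyond some depth. Hence

$$
Z^p\subseteq G^p(D,\rho)\subseteq A^p .
$$

Since $A=\mathrm{pre}(A)$, there are rational matrices $F_K$ such that $F_Kx$ is an $H$-successor of $x$ in $A$, for every $x\in A_K$.

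Let $\Pi_K$ be a rational matrix with kernel $Z_K$. Suppose that $x\in D_K$ has an $H$-successor $(y_\ell)$ with all $\Pi_{K\ell}y_\ell=0$. Then $\Pi_Kx=0$, because $Z=\mathrm{pre}(Z)$. By linear algebra, there are thus rational matrices $T_{K,\ell}$ such that

$$
\Pi_Kx=\sum_\ell T_{K,\ell}\,\Pi_{K\ell}\,y_\ell\tag{9}
$$

whenever $x\in D_K$ and $(y_\ell)$ is an $H$-successor of $x$.

Let $p$ divide no denominator of the matrices $F_K$ and $T_{K,\ell}$. Iterating the $F_K$ does not increase $p$-adic norms, so $G^p(D,\rho)=A^p$ for $\rho\ge1$. By (9) and the ultrametric inequality, every $H$-solution in $D^p$ satisfies $\|\Pi h_\varnothing\|\le\max_{|w|=n}\|\Pi h_w\|$ for all $n$. So $G^p(D,\rho)=Z^p$ for $\rho<1$. ∎

Define $\Gamma$ as the set of $\rho\in(0,1)$ such that, for some $D\in\mathcal F$,

$$
G^\infty(D,\rho')\ne G^\infty(D,\rho)\qquad\text{for all }0<\rho'<\rho .
$$

For each $D$, the total dimension of $G^\infty(D,\rho)$ is a bounded, nondecreasing, integer-valued function of $\rho$. It jumps at each such point. By Lemma 4, $\Gamma$ is finite.

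From now on, $\gamma\notin\Gamma$ is rational. Call a rational family $W$ *admissible* if there is $D\in\mathcal F$ with $W^\circ_{(K,q)}=D_K\times\{0\}$ for all types. The family $E$ is admissible. By (7) and (8), if $W$ is admissible, then so is $W\cap B^v(W)$.

The next lemma is the only place where the assumption $\gamma\notin\Gamma$ enters. It shows that bounded disturbances can be absorbed.

**Lemma 5.** *Let $W$ be admissible, let $v$ be a place, and put $B^\circ=B^v(W^\circ)$.*

*(i) There are constants $C$ and $\theta$, with $\theta=1$ if $v$ is a prime and $0<\theta<1$ if $v=\infty$, such that every $x\in B^\circ_t$ is the root of a solution in $B^\circ$ with $\|x_w\|\le C\theta^{|w|}\|x\|$.*

*(ii) For every $\Delta\ge0$, there are bounded sets $O_t\subseteq B_t^\circ$ containing $0$ with the following property. Each $o\in O_t$ has a successor $(y_\ell)$ such that $y_\ell+e\in O_{t\ell}$ for all $\ell$ and all $e\in B^\circ_{t\ell}$ with $\|e\|\le\Delta$.*

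*Proof.* If $v=\infty$, the definition of $\Gamma$ gives $\rho<\gamma$ with $G^\infty(W^\circ,\rho)=G^\infty(W^\circ,\gamma)$. In that case, take $\theta=\rho/\gamma$. At every place, each point of $B^\circ$ is now the root of a solution of size $O(\theta^{|w|})$. Choosing such solutions for a basis and extending linearly proves (i).

For (ii), we use a norm of the kind introduced by Rota and Strang (1960). Let $\psi_t(x)$ be the minimum of $\sup_w\theta^{-|w|}\|x_w\|$ over solutions in $B^\circ$ with root $x$. The minimum is attained by compactness. The function $\psi_t$ is a norm with $\|x\|\le\psi_t(x)\le C\|x\|$, and it is ultrametric when $v$ is a prime. The first step of a minimizing solution is a successor with $\psi_{t\ell}(y_\ell)\le\theta\psi_t(x)$.

Let $O_t=\{x\in B_t^\circ:\psi_t(x)\le M\}$. For $v=\infty$, take $M=C\Delta/(1-\theta)$, so that $\psi_{t\ell}(y_\ell+e)\le\theta M+C\Delta=M$. For a prime, take $M=C\Delta$, so that $\psi_{t\ell}(y_\ell+e)\le\max(M,C\Delta)=M$. ∎

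### A.2 Proof of Proposition 1

Start from $W^{(0)}=E$. As long as $B^v(W^{(i)})\ne(W^{(i)})^v$ for some place $v$, put

$$
W^{(i+1)}=W^{(i)}\cap B^v(W^{(i)}).\tag{10}
$$

Each step lowers the total dimension, because $W^{(i)}$ spans $(W^{(i)})^v$. The chain therefore ends at an admissible, locally bounded family $W$.

If a locally bounded $W'$ is contained in $W^{(i)}$, then $W'\subseteq B^v(W')\subseteq B^v(W^{(i)})$, so $W'\subseteq W^{(i+1)}$. Hence $W$ is the largest locally bounded family.

The family $\mathrm{Fin}$ is locally bounded, since linear combinations of finite-valued solutions are bounded at every place. Thus $\mathrm{Fin}\subseteq W$. It remains to construct a finite-valued solution from an arbitrary $x_0\in W_{t_0}$.

**Parametrizing successors.** Every real point of $W$ has a real successor in $W^\infty$. Since the relation is rational, every rational point of $W$ has a rational successor in $W$. So there are rational matrices $F_t,N_t$ such that, over $\mathbb Q$ and over each $\mathbb Q_v$, the successors of $x$ within $W$ (respectively $W^v$) are exactly the tuples

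$$
F_tx+N_tu,
$$

with $u$ arbitrary. The tuple $N_tu$ is a successor of $0$. Its components therefore lie in $(W^\circ)^v$, which equals $B^v(W^\circ)$ by (7).

**A finite set.** Let $\Sigma$ consist of $\infty$ and the primes that divide a denominator of $x_0$, of some $F_t$, or of some $N_t$. For each $v\in\Sigma$, choose a bounded solution in $W^v$ with root $x_0$, and let $Y^v_t$ be the set of its points of type $t$. Let $O^v_t$ be given by Lemma 5(ii), with $\Delta$ equal to the largest operator norm of the $N_t$ at $v$. Define

$$
X_t=\big\{x\in W_t:\ x\in Y^v_t+O^v_t\text{ for all }v\in\Sigma,\ \ \|x\|_p\le1\text{ for all }p\notin\Sigma\big\}.
$$

Then $x_0\in X_{t_0}$. The $p$-adic bounds give the points of $X_t$ a common denominator, and these points are bounded in the real norm. So each $X_t$ is finite.

**Invariance.** Let $x\in X_t$. For each $v\in\Sigma$, write $x=b+o$ with $b\in Y^v_t$ and $o\in O^v_t$. Choose a successor $(b_\ell)$ of $b$ in $Y^v$, and the successor $(y_\ell)$ of $o$ given by Lemma 5(ii). Their sum is a successor of $x$ in $W^v$, so it equals $F_tx+N_tu_v$ for some $u_v$ over $\mathbb Q_v$.

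There is a rational vector $u$ with

$$
\|u-u_v\|_v\le1\quad(v\in\Sigma),\qquad\|u\|_p\le1\quad(p\notin\Sigma).
$$

To obtain it, choose for each prime $p\in\Sigma$ a vector over $\mathbb Z[1/p]$ within $p$-adic distance one of $u_p$. Add these vectors. Then add an integer vector that brings the sum within real distance one of $u_\infty$.

Consider the rational successor $F_tx+N_tu$. It is $p$-integral for $p\notin\Sigma$. At $v\in\Sigma$, its $\ell$-th component is $b_\ell+y_\ell+e_\ell$, where $e=N_t(u-u_v)$. By Lemma 5(ii), this component lies in $Y^v_{t\ell}+O^v_{t\ell}$. So every point of $X$ has a successor in $X$. Iterating from $x_0$ gives a finite-valued solution. ∎

### A.3 Proof of Proposition 2

The chain (10) consists of admissible families and ends at $\mathrm{Fin}$. It therefore suffices to prove the following lemma.

**Lemma 6.** *For every admissible $W$ and every place $v$, there is a certificate for $W$ at $v$ with $\ker\Phi_t=B^v(W)_t$ for all $t$.*

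*Proof.* Write $B=B^v(W)$. First choose any square matrices $\Phi_t$ over $\mathbb Q_v$ with kernels $B_t$. We claim that (5) holds for some $n$.

Suppose not. After scaling, there is then for every $n$ a depth-$n$ solution in $W^v$ with

$$
\|\Phi x_\varnothing\|=1,\qquad\|\Phi x_w\|<2\quad(|w|\le n).
$$

We turn these into uniformly bounded solutions. All implied constants below are independent of $n$.

The root is within $O(1)$ of a point of $B$. Subtract a solution in $B$ that starts at this point. This leaves every $\Phi x_w$ unchanged and makes $\|x_\varnothing\|=O(1)$. In particular, the common table $z(x_w)$ is $O(1)$.

The kernel of $(\Phi_t,z)$ is $B^\circ_t$. Hence we can write

$$
x_w=a_w+b_w,\qquad\|a_w\|=O(1),\qquad b_w\in B^\circ,\qquad b_\varnothing=0 .
$$

Fix $w$ with $|w|<n$, and let $t'$ be the type at $w$. Since $b_w$ has a successor in $B^\circ$, the vector $(a_w,(a_{w\ell})_\ell)$ lies in the sum of the subspaces $R_{t'}^v$ and $\{0\}\times\prod_\ell B^\circ_{t'\ell}$. Fix, for each type, a linear way of splitting this sum. We obtain a constant $\Delta$ and vectors $e_{w\ell}\in B^\circ_{t'\ell}$ with $\|e_{w\ell}\|\le\Delta$, such that $(a_{w\ell}+e_{w\ell})_\ell$ is a successor of $a_w$.

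Take the sets $O$ of Lemma 5(ii) for this $\Delta$. Put $o_\varnothing=0$ and $o_{w\ell}=y_\ell+e_{w\ell}$, where $(y_\ell)$ is the successor of $o_w$ supplied by that lemma. All $o_w$ stay in $O$. By linearity, $(a_w+o_w)$ is a depth-$n$ solution in $W^v$. It has root $x_\varnothing$ and is bounded independently of $n$.

Pass to a subsequence with a common root type and take a pointwise limit. The limit is a bounded solution in $W^v$ whose root $x$ satisfies $\|\Phi x\|=1$. This contradicts $x\in B=\ker\Phi$, and the claim follows.

For this $n$, consider the statement that matrices $\Phi'_t$ satisfy (5) and have the same ranks as the $\Phi_t$. It is a satisfiable first-order formula with rational parameters. By (F2), it has an algebraic solution $\Phi'$. Lemma 3 gives $B_t\subseteq\ker\Phi'_t$, and the ranks force equality. ∎

### A.4 Proof of Theorem 3

Put $c=\log\bar\pi$ and $B=B^\infty(E)$. Let $(n,\Phi)$ be the certificate of Lemma 6 for $W=E$ and $v=\infty$.

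**(b) ⇔ (c).** A bounded solution of (2) restricts to a bounded solution of every type, which gives (c). Conversely, choose bounded solutions with table $c$ for the types of the one-letter prefixes. In (4), choose the $r_\ell$ by a fixed linear function of the point and its successor. The resulting $r$ is bounded, and Lemma 1 gives (b).

**(b) ⇒ (d).** Let $V,Q$ solve (1) for $r$. Put two feasible prefixes in the same class if they have the same type and their vectors $V(\cdot,\sigma)$ lie in the same cell of a grid of side $\delta\le1$. There are $O(\delta^{-|\mathcal S|})$ classes. Use them as nodes, and choose a representative $\sigma_u$ of each class $u$. On a feasible label $\ell$, node $u$ outputs $r(\sigma_u\ell)$ and moves to the class of $\sigma_u\ell$. A separate initial node moves to the class of the first label.

The node reached on a feasible $\sigma$ has the type of $\sigma$. Put $\tilde V(s,u)=V(s,\sigma_u)$. The action values computed from $\tilde V$ in this RM are within $\gamma\delta$ of $Q(s,\sigma_u,a)$. So the soft Bellman residual of $\tilde V$ is at most $\gamma\delta$.

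The soft Bellman operator is a $\gamma$-contraction. Hence the optimal values and action values of the RM are within $\gamma\delta/(1-\gamma)$ of $V(s,\sigma_u)$ and $Q(s,\sigma_u,a)$, respectively. It follows that $|\log\pi_{\mathcal R}-\log\pi|\le2\gamma\delta/(1-\gamma)$. Taking $\delta=(1-\gamma)\varepsilon/2$ proves (d).

**(d) ⇒ (a).** This is immediate.

**(a) ⇒ (c).** Let $\mathcal R$ have a small error $\varepsilon$. The implied constants below do not depend on $\mathcal R$. Since $\pi$ is bounded away from zero, $\log\pi_{\mathcal R}=\log\pi+O(\varepsilon)$. So the points $x_\sigma=(V_{\mathcal R}(\cdot,\sigma),c)$, together with the rewards of $\mathcal R$, satisfy (4) up to $O(\varepsilon)$.

On each subtree of depth $n$, these equations form one of finitely many fixed linear systems. The points on that subtree are therefore within $O(\varepsilon)$ of an exact depth-$n$ solution. Let $\mu=\sup_\sigma\|\Phi x_\sigma\|$, which is finite. Then (5) gives $2\mu\le\mu+O(\varepsilon)$, so $\mu=O(\varepsilon)$.

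Every $x_\sigma$ is thus within $O(\varepsilon)$ of $B$, and $c$ is within $O(\varepsilon)$ of $z(B_t)$ for every $t$. These subspaces are closed, so letting $\varepsilon\to0$ proves (c).

**Computing $\overline{\mathcal C}$.** Enumerate positive integers $n,M$ and real algebraic matrices $\Phi_t$. Stop when they satisfy (5) for $E$ together with the following condition: every $x\in\ker\Phi_t$ is the root of a depth-$n$ solution in $\ker\Phi$ with

$$
\|x_w\|\le M\|x\|\quad(|w|\le n),\qquad\|x_w\|\le\tfrac12\|x\|+M\|z(x)\|\quad(|w|=n).\tag{11}
$$

Both conditions are decidable by (F1). The first gives $B\subseteq\ker\Phi$. Concatenating the solutions in (11) produces bounded solutions, so the second gives $\ker\Phi\subseteq B$.

The search stops. Indeed, take the matrices of Lemma 6, for which (5) persists as $n$ grows. Split $x\in B_t$ linearly as $x'+x''$, with $x''\in B^\circ_t$ and $\|x'\|=O(\|z(x)\|)$. Bounded solutions chosen for a basis of $B_t$ give $x'$ a solution of size $O(\|z(x)\|)$. Lemma 5(i) gives $x''$ a solution of size $O(\theta^{|w|}\|x\|)$, with $\theta<1$. Their sum satisfies (11) for large $n$ and $M$. We thus obtain algebraic bases of the $B_t$, and hence of $\overline{\mathcal C}$.

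**Deciding (c).** For rational $\bar\pi$, factor its entries to write $c=\sum_pk_p\log p$, with finitely many nonzero vectors $k_p\in\mathbb Z^I$. Baker's theorem states that logarithms of algebraic numbers that are linearly independent over $\mathbb Q$ are also linearly independent over the algebraic numbers (Baker, 1975, Theorem 2.1). This applies to the logarithms of distinct primes. Since $\overline{\mathcal C}$ is defined by linear equations with algebraic coefficients, $c\in\overline{\mathcal C}$ if and only if every $k_p\in\overline{\mathcal C}$. This is a finite test. ∎
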